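# The Statistical Cost of Truncation in Subspace Encoder Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear state-space models are often estimated on short subsections of the data, each initialised by a trained encoder. The subsections are allowed to overlap to improve data efficiency, but it is not known how much accuracy truncation costs, or how much overlap recovers. In this paper, we determine both exactly, in the worst case over uniformly observable predictors whose transients decay with time constant $\tau$. For subsections of length $T$, the asymptotic variance exceeds that of the untruncated prediction error method by the factor $1/(1-\kappa)$ without overlap and $1+\kappa^2/(4(1-\kappa))$ with overlap, where $\kappa$ is explicit and of order $1/T$. We then optimise over all strides and all nonnegative weightings of the errors within a subsection. The minimax loss keeps the two ends of each subsection and discards the middle. Its factor is exactly $\coth^2((T-\nu)/\tau)$, where $\nu$ is the length of each end. Without overlap, no weighting improves on the order $1/T$.

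## 1 Introduction

The prediction error method is the benchmark for statistical accuracy in system identification [4]. For nonlinear state-space models, however, it requires a sequential pass through the whole data record, and its cost function can be very rough [3]. The subspace encoder method (SUBNET) of Beintema, Schoukens and Tóth [1,2] avoids both problems. It runs the predictor for only $T$ steps at a time, from an initial state supplied by a co-estimated function of past data.

In [1], the method is analysed for consistency as $T$ and the data length $N$ tend to infinity. It is also shown that overlap reduces the variance of the *value of the loss* at the true parameters. This does not quantify the accuracy of the *estimate*. Indeed, with an exact encoder and fixed $T$, the loss at the true parameters is an average of the squared innovations, up to boundary terms. Its variances with and without overlap therefore have a ratio that tends to one.

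We ask what overlap does to the estimate itself, and whether the equally weighted loss makes the best use of it. Our main contributions are:

- The limit distribution of the estimate at a fixed truncation length, with an encoder of growing complexity (Theorem 6).
- The exact worst-case efficiency as a function of truncation length and stride. Overlap reduces the excess variance from order $1/T$ to order $1/T^2$ (Theorem 8).
- The minimax loss over all weights and strides, whose excess variance is of order $e^{-2T/\tau}$ (Theorem 9).

Section 2 states the problem. Section 3 presents the weighted method, with guidelines and related work. Section 4 contains the proofs, Section 5 solves an example, and Section 6 concludes.

## 2 Problem setting and preliminaries

### 2.1 Data-generating system

The data $z_t=(u_t,y_t)$ form a strictly stationary process with values in a set $\mathbb D$, and $\mathcal F_t=\sigma(z_s:s<t)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. The positive constants $c,C$ may change from line to line.

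The model is written in predictor form,

$$\hat x_{k+1}=F_\theta(\hat x_k,z_k),\qquad \hat y_k=h_\theta(\hat x_k).\tag{1}$$

The innovation model of [1] corresponds to $F_\theta(x,u,y)=f_\theta(x,u,y-h_\theta(x))$. The parameter set $\Theta\subset\mathbb R^{n_\theta}$ and the state set $\mathbb X\subset\mathbb R^{n_x}$ are compact and convex with nonempty interior, and $F_\theta(\mathbb X\times\mathbb D)\subset\mathbb X$. The maps $F,h$ are twice continuously differentiable in $(\theta,x)$, with derivatives bounded on $\Theta\times\mathbb X\times\mathbb D$.

Fix an integer $\nu\ge1$ and a time constant $\tau>0$, and put $\lambda=e^{-\nu/\tau}$.

**Condition 1 (Observability and transient decay).** For all $\theta\in\Theta$, all data sequences in $\mathbb D$ and all initial states $x,x'\in\mathbb X$, the difference $\Delta_k$ of the two outputs of (1) satisfies

$$\sum_{k=0}^{\nu-1}|\Delta_k|^2\ge c|x-x'|^2,\qquad \sum_{k=\nu}^{2\nu-1}|\Delta_k|^2\le\lambda^2\sum_{k=0}^{\nu-1}|\Delta_k|^2.\tag{2}$$

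Every uniformly observable and uniformly exponentially contracting predictor satisfies (2) for some $\nu,\tau$. This is because, for large $\nu$, the sum over $k\ge\nu$ is an arbitrarily small multiple of $|x-x'|^2$.

Conversely, iterating (2) bounds the state difference after $k$ steps by $Ce^{-k/\tau}|x-x'|$. Starting (1) in the remote past therefore defines a stationary, $\mathcal F_t$-measurable state $x_t(\theta)$ and output $\hat y_t(\theta)$. Products of state Jacobians decay at the same rate, so the chain-rule series for $\partial_\theta x_t$ converges uniformly. Hence both signals have bounded continuous derivatives in $\theta$.

**Condition 2 (Data).** The process $z$ is geometrically $\beta$-mixing. For an interior point $\theta_*$ of $\Theta$,

$$y_t=\hat y_t(\theta_*)+e_t,$$

where $e_t$ is independent of $\mathcal F_t$ and has mean zero, covariance $\sigma^2I\succ0$ and a finite exponential moment. Moreover, $\|\hat y(\theta)-\hat y(\theta_*)\|>0$ for $\theta\ne\theta_*$, and

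$$R=\mathbb E[\varphi_t^\top\varphi_t]\succ0,\qquad \varphi_t=\partial_\theta\hat y_t(\theta_*).$$

We write $x_t^*=x_t(\theta_*)$. Feedback from $y$ to $u$ is allowed.

### 2.2 Identification problem

The untruncated prediction error estimate has asymptotic covariance $\Sigma_0=\sigma^2R^{-1}$ [4]. For Gaussian noise and an exogenous input, this is the Cramér–Rao bound.

For a method with asymptotic covariance $\Sigma$, the largest eigenvalue of $\Sigma_0^{-1}\Sigma$ is the factor by which the record must be lengthened to match this accuracy in every direction. We call its supremum over all systems and model structures satisfying Conditions 1 and 2, with the given $\nu,\tau$ and in any dimension, the *worst-case inflation* $\mathcal W$. Our objective is to compute $\mathcal W$ for the subspace encoder method and to minimise it by the choice of loss.

## 3 The weighted subspace encoder method

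### 3.1 Truncated prediction loss

Let $T=m\nu$ with $m\ge2$. The positions $j\nu,\dots,(j+1)\nu-1$ of a subsection form *block* $j$. Let $\hat y_{t+k|t}$ be the output of (1) started at time $t$ from the encoded state $\psi_t=\psi(z_{t-n}^{t-1})$. For weights $w_k\ge0$ summing to one, define

$$V_N(\theta,\psi)=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\ell_t,\qquad \ell_t=\sum_{k=0}^{T-1}w_k|y_{t+k}-\hat y_{t+k|t}|^2.\tag{3}$$

The set $\mathcal I$ contains the times $n+1,n+1+d,\dots$ up to $N-T+1$. The *stride* $d=1$ gives full overlap, and $d=T$ gives disjoint subsections.

The loss in [1] has the uniform weights $w_k^{\rm u}=1/T$. We introduce the *two-end weights*

$$w_k^{\rm e}=\frac1{\nu(1+\gamma)}\begin{cases}\gamma,&k<\nu,\\ 1,&k\ge T-\nu,\\ 0,&\text{otherwise},\end{cases}\qquad \gamma=\lambda^{m-1}.\tag{4}$$

Weights are called *admissible* if they are positive on all of block $0$ and on all of some other block. Both $w^{\rm u}$ and $w^{\rm e}$ are admissible.

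### 3.2 Subspace encoder

As in [2], the encoder uses only the strict past. The formulation in [1] also gives it $y_t$, which biases the estimate at fixed $T$. For example, take $x_{t+1}=\theta x_t+u_t$ and $y_t=x_t+e_t$, with $u$ independent of $e$. An unrestricted encoder that sees $y_t$ can fit $e_t$ by a transient $(\theta^k)_k$. The minimal expected uniform loss is then

$$\sigma^2-\frac{\sigma^2}{T\sum_{k<T}\theta^{2k}}+O(|\theta-\theta_*|^2),$$

which has nonzero slope at any $\theta_*\ne0$.

Let $\Gamma_{t,k}$ and $G_{t,k}$ be the partial derivatives of $\hat y_{t+k|t}$ with respect to the initial state and to $\theta$, evaluated at $(\theta_*,x_t^*)$. For admissible weights, put

$$v_t=-\,\mathbb E\Big[\sum_kw_k\Gamma_{t,k}^\top\Gamma_{t,k}\,\Big|\,\mathcal F_t\Big]^{-1}\mathbb E\Big[\sum_kw_k\Gamma_{t,k}^\top G_{t,k}\,\Big|\,\mathcal F_t\Big].\tag{5}$$

This matrix is bounded, by the linearisation of (2). Its column $v^i$ is the change of initial state that best compensates a unit change of $\theta_i$. We denote the corresponding unit vector by $\iota_i$.

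### 3.3 Parameter estimation

The estimate $(\hat\theta_N,\hat\psi_N)$ is a minimiser of (3) over $\Theta\times\mathcal S_N$, which we assume to exist. The search set $\mathcal S_N$ may depend on the data, for instance through layers frozen after a first training run. It lies in a deterministic class $\mathcal E_N$ of maps $\mathbb D^n\to\mathbb X$. Norms and expectations treat a fitted encoder as a fixed function.

**Condition 3 (Encoder class).**

1. The lag satisfies $n=O(\log N)$. For each $r>0$, the logarithm of the sup-norm covering number of $\mathcal E_N$ at radius $N^{-r}$ is $o(\sqrt N/\log N)$.
2. There is an $\varepsilon>0$ such that, for each $i$ and each sign, $\theta_*\pm\varepsilon\iota_i\in\Theta$ and some $\psi^{i,\pm}\in\mathcal S_N$ satisfies $\|\psi^{i,\pm}-(x^*\pm\varepsilon v^i)\|=o_p(N^{-1/4})$. The segment from $\psi^{i,\pm}$ to any element of $\mathcal S_N$ lies in $\mathcal S_N$.

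Part 2 says that the encoder can follow small changes of $\theta$. Proposition 7 shows how to meet it with a final linear-in-the-parameters layer.

### 3.4 User guidelines

Table 1 evaluates Theorems 8 and 9.

**Table 1.** Worst-case inflation in the limit $\nu/\tau\to0$.

| $T/\tau$ | Disjoint, best weights | Overlap, uniform weights | Overlap, two-end weights |
|---|---|---|---|
| 2 | 4.19 | 1.61 | 1.076 |
| 3 | 2.52 | 1.23 | 1.010 |
| 5 | 1.65 | 1.064 | 1.0002 |
| 10 | 1.25 | 1.012 | $1+8\cdot10^{-9}$ |

- In this limit, guaranteeing an excess variance of 1% requires $T\approx202\tau$ without overlap, $T\approx11\tau$ with overlap, and $T\approx3\tau$ with overlap and the weights (4).
- Stride $\nu$ has the same worst case as stride $1$, with $\nu$ times fewer subsections.
- Do not set the weight of the first block to zero. It prevents the encoder from hiding a parameter error behind a large transient.
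- Without overlap, keep the weights uniform.

### 3.5 Comparison to the state-of-the-art

The closest statistical results concern likelihoods split into disjoint blocks. Rydén [5] proved their asymptotic normality for hidden Markov models. Andrieu, Doucet and Tadić [6] bounded the loss of efficiency by a term of order $1/T$, up to logarithms. Overlap is also classical in spectral estimation [11], where it improves the variance by a constant factor.

For recurrent networks with a fixed initial state, Schiller et al. [7] bound the regret of training with a burn-in phase, and Schiller and Müller [8] bound the gradient error. These are deterministic upper bounds that decay exponentially with the discarded context. Somalwar et al. [9] compare the asymptotic errors of one-step and multi-step predictors for linear systems, and Benechehab et al. [10] tune exponential weights in a multi-step loss. These works do not cover a co-estimated encoder. To our knowledge, the order $1/T^2$, the exact worst-case factors and the minimax weights are new.

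Two tools are borrowed. The proof of Theorem 6 follows the perturbation argument for sieve estimators of Chen and Shen [12]. The variance bounds adapt the use of the Kantorovich inequality for the efficiency of least squares [13,14].

## 4 Theoretical analysis

### 4.1 Geometry of the subsections

A *signal* is a stationary, square-integrable sequence $b_t=b(z_{t-1},z_{t-2},\dots)$. An *array* is a $T$-tuple $b=(b^0,\dots,b^{T-1})$ of output-valued signals, where $b^k_{t+k}$ is read as sample $k$ of the subsection starting at $t$. Arrays carry the inner product

$$\langle a,b\rangle=\sum_kw_k\,\mathbb E[(a_t^k)^\top b_t^k],$$

and components of weight zero are ignored. For arrays with several columns, this product is a matrix. A signal $g$ is identified with the constant array $(g,\dots,g)$.

For a state-valued signal $\delta$, define the array $\Gamma\delta$ by $(\Gamma\delta)^k_{t+k}=\Gamma_{t,k}\delta_t$. The array $G$ is defined likewise. Let $P$ be the orthogonal projection onto the closure of the range of $\Gamma$. Put

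$$Z=\varphi-P\varphi,\qquad M=\langle Z,Z\rangle,\qquad \zeta^r=\sum_{k\equiv r\ ({\rm mod}\ d)}w_kZ^k,$$

$$\Omega=d\sum_{r=0}^{d-1}\langle\zeta^r,\zeta^r\rangle,\qquad \Sigma(w,d)=\sigma^2M^{-1}\Omega M^{-1}.\tag{6}$$

Thus $Z$ is the part of the parameter sensitivity that no encoder can imitate. Theorem 6 identifies (6) as the asymptotic covariance for admissible weights. For other weights we take (6) as a definition, with infinite inflation if $M$ is singular. The worst-case inflation of (6) is denoted by $\mathcal W(w,d)$.

The chain rule gives $\varphi=G+\Gamma\,\partial_\theta x(\theta_*)$. For admissible weights, (5) solves the normal equations for $\Gamma v=-PG$. Hence

$$Z=G+\Gamma v,\tag{7}$$

and $Z$ is bounded.

If every residue class modulo $d$ has total weight $1/d$, then

$$(Q_db)^k=d\sum_{l\equiv k\ ({\rm mod}\ d)}w_lb^l$$

is the orthogonal projection onto arrays that are $d$-periodic in $k$. In that case, $\Omega=\langle Q_dZ,Q_dZ\rangle$.

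Call an array *decaying* if its block norms, given by $a_j^2=\nu^{-1}\sum_{k\in\text{block }j}\|b^k\|^2$, satisfy $a_{j+1}\le\lambda a_j$. Applying (2) at the start of each block and taking expectations shows that the output difference caused by a change of encoder is decaying. By linearisation, so is every $\Gamma\delta$.

Call a stride *regular* if $d\mid\nu$, or if $\nu\mid d$ and $d\mid T$. With $\bar d=\max(d,\nu)$, define

$$\kappa_d=\frac{\bar d}{T}\tanh\frac{T}{2\tau}\coth\frac{\bar d}{2\tau},\qquad \kappa=\kappa_1.\tag{8}$$

Note that $\kappa<1$ and $\kappa_T=1$.

**Lemma 4 (Averaging a transient).** Let $b$ be decaying.

(a) For uniform weights and regular $d$, $\|Q_db\|^2\le\kappa_d\|b\|^2$.

(b) Let $j\ge1$ and $\rho=\lambda^j$. Spread the weight $\rho/(1+\rho)$ evenly over block $0$ and the weight $1/(1+\rho)$ evenly over block $j$. Then, for $d\mid\nu$,

$$\|Q_db\|^2\le\frac{4\rho}{(1+\rho)^2}\|b\|^2.$$

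**Proof.** Since $d$-periodic arrays are $\bar d$-periodic, $\|Q_db\|\le\|Q_{\bar d}b\|$.

(a) Cut $b$ into $q=T/\bar d$ consecutive pieces with root-mean-square norms $a_0,\dots,a_{q-1}$. With $\mu=e^{-\bar d/\tau}$, we have

$$a_{j+1}\le\mu a_j,\qquad \|Q_{\bar d}b\|\le\frac1q\sum a_j,\qquad \|b\|^2=\frac1q\sum a_j^2.$$

Both $a_j/\mu^j$ and $\mu^j$ are nonincreasing. Chebyshev's sum inequality with weights $\mu^j$, followed by Cauchy–Schwarz, gives

$$\sum a_j\sum\mu^{2j}\le\sum\mu^j\sum a_j\mu^j\le\sum\mu^j\,\Big(\sum a_j^2\sum\mu^{2j}\Big)^{1/2}.$$

The claim follows because $(\sum\mu^j)^2/(q\sum\mu^{2j})=\kappa_d$.

(b) We may assume that the block norm $a_0$ is positive. Put $s=a_j/a_0\in[0,\rho]$. The triangle inequality gives

$$\frac{\|Q_\nu b\|^2}{\|b\|^2}\le\frac{(\rho+s)^2}{(1+\rho)(\rho+s^2)}.$$

The right side increases on $0\le s\le1$, and at $s=\rho$ it equals $4\rho/(1+\rho)^2$. ∎

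### 4.2 Asymptotic distribution of the estimator

Write $\alpha=(\theta,\psi)$, $\alpha_t=(\theta,\psi_t)$ and $\alpha_t^*=(\theta_*,x_t^*)$. Let $\mathbb P_N$ denote the average over $t\in\mathcal I$. Let $D_N$ be the logarithm of the covering number of $\mathcal E_N$ at radius $1/N$, and put

$$\delta_N^2=\frac{(D_N+\log N)\log N}{N}=o(N^{-1/2}).$$

**Lemma 5 (Uniform deviation).** Assume Conditions 1, 2 and 3.1, and fix a deterministic $\bar\alpha\in\Theta\times\mathcal E_N$. Let

$$g_t=g(\alpha_t,\alpha'_t,\alpha_t^*,\bar\alpha_t,z_t^{t+T-1}).$$

Suppose that $g$ is Lipschitz in its first four arguments with constant $C\Lambda_t$, where $\Lambda_t=1+\sum_{k<T}|y_{t+k}|$, and that $g$ vanishes when $(\alpha_t,\alpha_t')=(\alpha_t^*,\bar\alpha_t)$. Then, with probability tending to one, for all $\alpha,\alpha'\in\Theta\times\mathcal E_N$,

$$|(\mathbb P_N-\mathbb E)g|\le C\delta_N\big(\|\alpha-\alpha^*\|+\|\alpha'-\bar\alpha\|+\delta_N\big).$$

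**Proof.** Replace $\alpha,\alpha'$ by points of an $O(1/N)$-net. Replace $x_t^*$ by the state obtained by starting (1) from a fixed point $\lceil C\log N\rceil$ steps earlier. This changes $g_t$ by at most $C\Lambda_t/N$, whose sample mean and expectation are negligible compared with $\delta_N^2$. There remain at most $\exp(2D_N+C\log N)$ functions, each depending on a window of $O(\log N)$ samples.

Each of them satisfies $|g_t|\le C\Lambda_tb_t$, where $b_t=|\alpha_t-\alpha_t^*|+|\alpha_t'-\bar\alpha_t|+1/N$ is bounded and $\mathcal F_t$-measurable. Condition 2 gives $\mathbb E[\Lambda_t^r\mid\mathcal F_t]\le r!\,C^r$, so $\mathbb E|g_t|^r\le r!\,C^r\|b\|^2$ for $r\ge2$. By Bernstein's inequality, an average of $q$ independent copies of $g_t$ deviates from its mean by more than

$$C\big(\|b\|\sqrt{s/q}+s/q\big)$$

with probability at most $2e^{-s}$.

Split $\mathcal I$ into $\lceil C\log N\rceil$ interlaced progressions, each with $q\asymp N/\log N$ elements. The joint law of $q$ windows separated by gaps $l$ is within total variation $q\beta(l)$ of the product law [15]. For $C$ large, this is at most $1/N$ in each progression. Now take $s=C(D_N+\log N)$. Apply a union bound over the net under the product law, transfer the resulting event to the true law, and sum over the progressions. ∎

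**Theorem 6 (Asymptotic normality).** Under Conditions 1–3, for fixed $T$, $d$ and admissible $w$,

$$\sqrt N(\hat\theta_N-\theta_*)\ \Rightarrow\ \mathcal N(0,\Sigma(w,d)).$$

**Proof.** Let $Y(\alpha)$ be the array of predictions $\hat y_{t+k|t}$. Each prediction is $\mathcal F_{t+k}$-measurable, so

$$\mathbb E[\ell_t(\alpha)-\ell_t(\alpha^*)]=\|Y(\alpha)-Y(\alpha^*)\|^2\le C\|\alpha-\alpha^*\|^2.$$

*Step 1: rate.* Write $Y(\alpha)-Y(\alpha^*)=a+b$, where $a=\hat y(\theta)-\hat y(\theta_*)$ is a constant array and $b=Y(\alpha)-\hat y(\theta)$ is decaying. Admissible weights dominate a positive multiple of one of the weightings in Lemma 4(b). For that weighting, $\langle a,b\rangle=\langle a,Q_1b\rangle$, so the cosine between $a$ and $b$ is bounded away from $\pm1$. Together with (2), this gives

$$\|Y(\alpha)-Y(\alpha^*)\|^2\ge c\big(\|a\|^2+\|\psi-x(\theta)\|^2\big).$$

The same argument applied to $\varphi\xi+\Gamma\delta$, with $\xi\in\mathbb R^{n_\theta}$, gives $M\succeq cR\succ0$.

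We have $\|a\|\ge c|\theta-\theta_*|$, by $R\succ0$ near $\theta_*$ and by compactness elsewhere. Since $x(\theta)$ is Lipschitz, the excess expected loss is at least $c\|\alpha-\alpha^*\|^2$.

Let $\alpha^0=(\theta_*,(\psi^{1,+}+\psi^{1,-})/2)$. It is feasible, and $r_N=\|\alpha^0-\alpha^*\|=o_p(N^{-1/4})$. Apply Lemma 5 to $\ell_t(\alpha)-\ell_t(\alpha^*)$. Then $V_N(\hat\alpha)\le V_N(\alpha^0)$ yields, with probability tending to one,

$$c\|\hat\alpha-\alpha^*\|^2\le Cr_N^2+C\delta_N\big(\|\hat\alpha-\alpha^*\|+r_N+\delta_N\big).$$

Hence $\|\hat\alpha-\alpha^*\|=o_p(N^{-1/4})$.

*Step 2: linearisation.* Fix $i$ and a sign, and put

$$\eta=\pm\varepsilon(\iota_i,v^i),\qquad \alpha'=(\theta_*\pm\varepsilon\iota_i,\psi^{i,\pm}).$$

The distance from $\alpha^*+\eta$ to $\Theta\times\mathcal E_N$ is deterministic and at most $\|\alpha'-\alpha^*-\eta\|=o_p(N^{-1/4})$. We can therefore choose a deterministic $\bar\alpha$ in that set with $\|\bar\alpha-\alpha^*-\eta\|=o(N^{-1/4})$.

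Let $D$ denote differentiation in the parameter and the initial state, and define

$$g_t=D\ell_t(\alpha)[\alpha_t'-\alpha_t]-D\ell_t(\alpha^*)[\bar\alpha_t-\alpha_t^*].$$

The first two derivatives of $\ell_t$ are bounded by $C\Lambda_t$, so Lemma 5 applies. The segment from $\hat\alpha$ to $\alpha'$ is feasible. Hence, evaluating $g$ at $\alpha=\hat\alpha$,

$$0\le\mathbb P_ND\ell(\hat\alpha)[\alpha'-\hat\alpha]=\mathbb P_ND\ell(\alpha^*)[\bar\alpha-\alpha^*]+\mathbb Eg+o_p(N^{-1/2}).\tag{9}$$

By (7), the first term on the right is $\mp2\varepsilon S_{N,i}+o_p(N^{-1/2})$, where

$$S_N=\mathbb P_N\sum_kw_k(Z^k_{t+k})^\top e_{t+k}.$$

Indeed, for each $k$, the remainder is an average of martingale differences, and that average has variance $O(\|\bar\alpha-\alpha^*-\eta\|^2/N)$.

The noise terms in $\mathbb Eg$ have mean zero, so

$$\mathbb Eg=2\big\langle Y(\alpha)-Y(\alpha^*),\,DY(\alpha)[\alpha'-\alpha]\big\rangle.$$

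Put $\Delta=\alpha-\alpha^*$. On each subsection, Taylor's formula gives

$$Y(\alpha)-Y(\alpha^*)=G(\theta-\theta_*)+\Gamma(\psi-x^*)+O(|\Delta|^2),$$

$$DY(\alpha)[\alpha'-\alpha]=\pm\varepsilon Z\iota_i+O(|\Delta|+|\alpha'-\alpha^*-\eta|).$$

The array $Z$ is bounded and orthogonal to the range of $\Gamma$, and $\langle Z,G\rangle=M$. By Cauchy–Schwarz and Step 1,

$$\mathbb Eg=\pm2\varepsilon\,[M(\hat\theta_N-\theta_*)]_i+o_p(N^{-1/2}).$$

Using (9) with both signs and every $i$ gives $M(\hat\theta_N-\theta_*)=S_N+o_p(N^{-1/2})$.

*Step 3: limit.* Collecting the terms that multiply the same innovation gives

$$S_N=\mathbb P_N\sum_{r=0}^{d-1}(\zeta^r_{t+r})^\top e_{t+r}+O_p(1/N).$$

Along $\mathcal I$, the summands are stationary, square-integrable martingale differences. They are ergodic because $z$ is mixing. Such sequences obey the central limit theorem [16]. Since $|\mathcal I|\sim N/d$, we obtain $\sqrt NS_N\Rightarrow\mathcal N(0,\sigma^2\Omega)$. ∎

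The next result shows that Condition 3 can be met for nonlinear systems without knowing $v$.

**Proposition 7 (A sufficient encoder).** Assume Conditions 1 and 2 and admissible weights. Suppose that $\mathbb D$ is compact, $F$ and $h$ are $C^\infty$ on the whole space, $(u_t,e_t)$ is independent of $\mathcal F_t$, and the support $\mathbb K$ of $x_t^*$ lies in the interior of $\mathbb X$.

First minimise (3) over any class that satisfies Condition 3.1 and approximates $x^*$ within $o(N^{-1/4})$, and freeze the fitted encoder $\hat\chi$. Let $\mathcal S_N$ consist of the maps $g\circ\hat\chi$, where $g:\mathbb X\to\mathbb X$ is an $N$-Lipschitz polynomial of degree at most $N^{1/(3n_x)}$. Then Condition 3 holds.

A suitable first class always exists: unroll (1) over $\lceil C\log N\rceil$ samples with its own copy of the parameters.

**Proof.** Step 1 above uses only Condition 3.1 and one good approximant. It therefore gives $\|\hat\chi-x^*\|=o_p(N^{-1/4})$.

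The polynomials form a bounded convex set in a space of dimension $O(N^{1/3})$. Hence $\mathcal S_N$ is convex. Take $\mathcal E_N$ to be all compositions of these polynomials with members of the first class. Covering the first class at radius $N^{-r-2}$ and the polynomials at radius $N^{-r-1}$ verifies Condition 3.1.

Future inputs and innovations are independent of $\mathcal F_t$. The conditional expectations in (5) are therefore smooth functions of $x_t^*$, and the first is invertible near $\mathbb K$. So $v_t=\bar v(x_t^*)$ with $\bar v$ smooth near $\mathbb K$.

For small $\varepsilon$, a smooth cut-off extends $x\mapsto x\pm\varepsilon\bar v^i(x)$ from $\mathbb K$ to a smooth map $H$ with values in a compact subset of the interior of $\mathbb X$. By Jackson's theorem, polynomials approximate $H$ in $C^1(\mathbb X)$ faster than any power of their degree. Thus, for large $N$, a permitted $g$ lies within $1/N$ of $H$, and

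$$\|g\circ\hat\chi-H(x^*)\|\le 1/N+C\|\hat\chi-x^*\|=o_p(N^{-1/4}).\qquad∎$$

### 4.3 Efficiency of overlapping subsections

**Theorem 8 (Exact overlap effect).** Let $d$ be regular and write $\Sigma_d=\Sigma(w^{\rm u},d)$. Every system satisfying Conditions 1 and 2 obeys

$$0\preceq\Sigma_d-\Sigma_0\preceq\kappa_d\,(\Sigma_T-\Sigma_0).\tag{10}$$

Moreover,

$$\mathcal W(w^{\rm u},d)=1+\max_{0\le s\le\kappa}\frac{s(\kappa_d-s)}{(1-s)^2}.\tag{11}$$

In particular,

$$\mathcal W(w^{\rm u},T)=\frac1{1-\kappa},\qquad \mathcal W(w^{\rm u},1)=1+\frac{\kappa^2}{4(1-\kappa)}.\tag{12}$$

**Proof.** *Upper bound.* By a linear change of parameters and a common scaling of the covariances, assume $R=I$ and $\sigma=1$. Put $E=\langle P\varphi,P\varphi\rangle$, so that $M=I-E$.

Lemma 4(a) gives $\|Q_dP\|^2\le\kappa_d$ in operator norm. Taking adjoints with $d=1$, and using $Q_1\varphi=\varphi$, gives $0\preceq E\preceq\kappa I$. Since $Q_dZ=\varphi-Q_dP\varphi$,

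$$\Omega=I-2E+\langle Q_dP\varphi,Q_dP\varphi\rangle\preceq I-2E+\kappa_dE.$$

Consequently,

$$\Sigma_d-I\preceq(I-E)^{-2}E(\kappa_dI-E).\tag{13}$$

Diagonalising $E$ proves the upper bound in (11).

For $d=T$, the projection $Q_T$ is the identity, so $\Sigma_T-I=E(I-E)^{-1}$. The right inequality in (10) now follows from (13) and $(\kappa_d-s)/(1-s)\le\kappa_d$. The left one is the matrix Cauchy–Schwarz inequality $\Omega\succeq M^2$, since $M=\langle\varphi,Q_dZ\rangle$.

*Attainment.* For $a\in[0,1]$, consider the system with $x_t\in\mathbb R^\nu$ and scalar $\theta$ given by

$$x_{t+1}=\big(x_t^{(2)},\dots,x_t^{(\nu)},\lambda x_t^{(1)}+u_t\big),\qquad y_t=\begin{bmatrix}x_t^{(1)}+\theta\sqrt a\\ \theta\sqrt{1-a}\end{bmatrix}+e_t.\tag{14}$$

Let $u$ be i.i.d. uniform on $[-1,1]$, let $e$ be independent standard Gaussian white noise, and let $\mathbb X$ be the cube of radius $2/(1-\lambda)$.

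Both inequalities in (2) hold with equality, with $c=1$. The state consists of interlaced stable autoregressions whose innovations have a density, so the data are geometrically $\beta$-mixing [17]. Also $\varphi=(\sqrt a,\sqrt{1-a})^\top$ and $R=1$. Since $v$ is constant, the $\mathbb X$-valued affine functions of the last $\lceil C\log N\rceil$ inputs satisfy Condition 3.

Here $\varphi$ and $\Gamma$ are deterministic. Thus, for any weights,

$$(P\varphi)^k=(\sqrt a\,\pi_k,\,0)^\top,\tag{15}$$

where $\pi$ is the $w$-weighted least-squares projection of $(1,\dots,1)$ onto the sequences with $\pi_{k+\nu}=\lambda\pi_k$.

For uniform weights, $\pi_k$ is proportional to $\lambda^{\lfloor k/\nu\rfloor}$. This gives $E=a\kappa$ and equality in Lemma 4(a), hence equality in (13). Varying $a$ proves (11).

Finally, the maximum in (11) is attained at $s=\kappa$ for $d=T$, and at $s=\kappa/(2-\kappa)$ for $d=1$. This gives (12). ∎

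By (10), full overlap multiplies the excess covariance by at most $\kappa$ for each individual system. The reason is that disjoint subsections lose the information in $P\varphi$. With overlap, the estimate behaves like an instrumental-variable estimate with instrument $\varphi-Q_1P\varphi$. This differs from the optimal instrument $\varphi$ by a relative error of at most $\kappa$, and such an error affects the variance only at second order.

### 4.4 Minimax weights

**Theorem 9 (Optimal loss).**

(a) Without overlap, uniform weights are optimal for every system: $\Sigma(w,T)\succeq\Sigma(w^{\rm u},T)$ for all $w$.

(b) Over all weights and all strides,

$$\min_{w,d}\mathcal W(w,d)=\Big(\frac{1+\gamma^2}{1-\gamma^2}\Big)^2=\coth^2\frac{T-\nu}{\tau}.\tag{16}$$

The minimum is attained by $w^{\rm e}$ with any $d\mid\nu$. Every minimiser gives total weight $\gamma/(1+\gamma)$ to the first block, $1/(1+\gamma)$ to the last, and zero to all others.

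**Proof.** (a) Use subscripts to indicate the weights, and put $U^k=Tw_kZ_w^k$. In the uniform inner product, $U$ is orthogonal to the range of $\Gamma$. Therefore

$$\langle U,Z_{\rm u}\rangle_{\rm u}=\langle U,\varphi\rangle_{\rm u}=M_w,\qquad \langle U,U\rangle_{\rm u}=\Omega(w,T).$$

The matrix Cauchy–Schwarz inequality gives $\Omega(w,T)\succeq M_wM_{\rm u}^{-1}M_w$. Since $\Sigma(w^{\rm u},T)=\sigma^2M_{\rm u}^{-1}$, the claim follows.

(b) Put $\kappa_*=4\gamma/(1+\gamma)^2$. For $w^{\rm e}$ and $d\mid\nu$, Lemma 4(b) shows that the derivation of (13) holds with $\kappa_*$ in place of both $\kappa$ and $\kappa_d$. Hence

$$\mathcal W(w^{\rm e},d)\le1+\frac{\kappa_*^2}{4(1-\kappa_*)}=\Big(\frac{1+\gamma^2}{1-\gamma^2}\Big)^2.$$

For the lower bound, take any $w,d$ and use the system (14). Let

$$\kappa_w=\sum_kw_k\pi_k^2=\sum_kw_k\pi_k,\qquad b=1-\kappa_w.$$

By (15) and Cauchy–Schwarz,

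$$M=ab+1-a,\qquad \Omega\ge\Big|\sum_r\zeta^r\Big|^2=ab^2+1-a.$$

Choose $a=1/(1+b)$. If $b=0$, then $M=0$ and the inflation is infinite. Otherwise,

$$\mathcal W(w,d)\ge\frac{(1+b)^2}{4b}=1+\frac{\kappa_w^2}{4(1-\kappa_w)}.\tag{17}$$

The right side is strictly increasing in $\kappa_w$, so it remains to show that $\kappa_w\ge\kappa_*$.

Let $p_j$ be the total weight of block $j$, and put $s=\sum_jp_j\lambda^j$. Projecting onto the single sequence $\lambda^{\lfloor k/\nu\rfloor}$ gives $\kappa_w\ge s^2/\sum_jp_j\lambda^{2j}$. Since $(1-\lambda^j)(\lambda^j-\gamma)\ge0$,

$$\sum_jp_j\lambda^{2j}\le(1+\gamma)s-\gamma\le\frac{(1+\gamma)^2}{4\gamma}s^2.$$

Thus $\kappa_w\ge\kappa_*$. Equality in the first inequality forces $p_j=0$ for $0<j<m-1$. Equality in the second forces $s=2\gamma/(1+\gamma)$, that is, $p_0=\gamma/(1+\gamma)$. ∎

The bound (17) also applies to a burn-in phase, in which the first $j$ blocks get weight zero and the rest are weighted equally. Then $\kappa_w$ equals $\kappa$ in (8) with $T-j\nu$ in place of $T$, which is larger. With a flexible trained encoder, burn-in therefore increases the worst case of (6), although it helps when the initial state is fixed [7].

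## 5 Analytical example

The extremal system (14) has two outputs and an unknown offset. The same three orders already occur in the estimation of a gain:

$$x_{t+1}=\lambda x_t+\theta u_t,\qquad y_t=x_t+e_t.$$

Here $\nu=1$, $u$ is i.i.d. uniform on $[-1,1]$, and $e$ is independent Gaussian white noise.

The derivative $G_{t,k}=\sum_{j<k}\lambda^ju_{t+k-1-j}$ has mean zero and is independent of $\mathcal F_t$. Hence $v=0$ and $Z=G$. Let $K$ have the geometric law $\Pr(K=j)=(1-\lambda^2)\lambda^{2j}$ for $j\ge0$, and put $B=\sum_{k>K}w_k$. Then (6) gives

$$M=R\,\mathbb EB,\qquad \Omega(w,1)=R\,\mathbb EB^2.$$

For uniform weights, $B=\max(0,1-(K+1)/T)$. For two-end weights, $B$ is a multiple of the indicator of $K\le T-2$. Therefore

$$\frac{\Sigma(w^{\rm u},T)}{\Sigma_0}=1+\frac1{(1-\lambda^2)T}+O(T^{-2}),$$

$$\frac{\Sigma(w^{\rm u},1)}{\Sigma_0}=1+\frac{\lambda^2}{(1-\lambda^2)^2T^2}+O(T^{-3}),$$

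$$\frac{\Sigma(w^{\rm e},1)}{\Sigma_0}=\frac1{1-\lambda^{2(T-1)}}.$$

## 6 Conclusion

The worst-case statistical cost of truncation in the subspace encoder method has been determined exactly. The excess variance is of order $1/T$ for disjoint subsections with the best weights, and of order $1/T^2$ for the overlapping, equally weighted loss of [1]. Weighting only the two ends of each subsection is minimax and reduces it to order $e^{-2T/\tau}$, with no additional simulation.

The results are asymptotic in $N$. They concern global minimisers, identifiable model structures that contain the system, and encoders that grow with the data. Encoders of fixed size, misspecified models and the effect of the weights on numerical optimisation are not covered.

## References

[1] G. I. Beintema, M. Schoukens, R. Tóth. Deep subspace encoders for nonlinear system identification. *Automatica* 156, 2023. arXiv:2210.14816.

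[2] G. I. Beintema, R. Tóth, M. Schoukens. Nonlinear state-space identification using deep encoder networks. *L4DC*, 2021. arXiv:2012.07697.

[3] A. H. Ribeiro, K. Tiels, J. Umenberger, T. B. Schön, L. A. Aguirre. On the smoothness of nonlinear system identification. *Automatica* 121, 2020.

[4] L. Ljung, P. E. Caines. Asymptotic normality of prediction error estimators for approximate system models. *Stochastics* 3, 1979.

[5] T. Rydén. Consistent and asymptotically normal parameter estimates for hidden Markov models. *Ann. Statist.* 22, 1994.

[6] C. Andrieu, A. Doucet, V. B. Tadić. On-line parameter estimation in general state-space models. *IEEE CDC*, 2005.

[7] J. D. Schiller, M. Heinrich, V. G. Lopez, M. A. Müller. Tuning the burn-in phase in training recurrent neural networks improves their performance. *ICLR*, 2026. arXiv:2602.10911.

[8] J. D. Schiller, M. A. Müller. Truncated backpropagation through time induces a two-sided gradient turnpike property. arXiv:2611.07415, 2026.

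[9] A. Somalwar, B. D. Lee, G. J. Pappas, N. Matni. Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465, 2026.

[10] A. Benechehab, A. Thomas, G. Paolo, M. Filippone, B. Kégl. A multi-step loss function for robust learning of the dynamics in model-based reinforcement learning. arXiv:2402.03146, 2024.

[11] P. D. Welch. The use of fast Fourier transform for the estimation of power spectra. *IEEE Trans. Audio Electroacoust.* 15, 1967.

[12] X. Chen, X. Shen. Sieve extremum estimates for weakly dependent data. *Econometrica* 66, 1998.

[13] G. S. Watson. Serial correlation in regression analysis I. *Biometrika* 42, 1955.

[14] A. W. Marshall, I. Olkin. Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Math.* 40, 1990.

[15] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.

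[16] P. Billingsley. The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* 12, 1961.

[17] A. Mokkadem. Mixing properties of ARMA processes. *Stochastic Process. Appl.* 29, 1988.
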